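\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{mathrsfs,amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathscr{X}}
\newcommand{\T}{\mathscr{T}}
\newcommand{\wt}{\widetilde}
\newcommand{\tE}{\widetilde{E}}
\newcommand{\tH}{\widetilde{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mat}[1]{\begin{pmatrix}#1\end{pmatrix}}

\allowdisplaybreaks

\begin{document}

\title{On the generic recovery of $L^{2}$-orthogonal projections from the perturbations of a matrix and its Moore--Penrose inverse}
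\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a matrix $A$ is perturbed to $B$, the change in the orthogonal projection onto its column space can be estimated from $E=B-A$ and $\tE=B^{\dagger}-A^{\dagger}$, together with further information on $A$ and $B$. We ask whether this further information is needed. For complex matrices of known positive ranks, we prove that $E$ and $\tE$ determine a generic pair $(A,B)$, up to the symmetry $(A,B)\mapsto(-B,-A)$, unless both matrices have full rank $k\geq2$. Hence they determine the difference of the projections up to sign. In the excluded case, generically at least $2^{k}$ pairs have the same $E$ and $\tE$. If the matrices are moreover tall, even the distance between the projections is undetermined on an open set. Exact examples show the role of the hypotheses.
\end{abstract}

\section{Introduction}

Least squares residuals and many subspace methods depend on a matrix through the $L^{2}$-orthogonal projection onto its column space. The sensitivity of this projection has therefore been studied for a long time, usually alongside that of the Moore--Penrose inverse (see, e.g.,~\cite{Stewart1977,Sun1984,Chen2016,Li2018,Xu}).

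We write $\C_{r}^{m\times n}$ for the complex $m\times n$ matrices of rank $r$. For a matrix $M$, we denote by $M^{\ast}$ its adjoint, by $M^{\dagger}$ its Moore--Penrose inverse, by $\|M\|_{F}$ and $\|M\|_{2}$ its Frobenius and spectral norms, and by $P_{M}=MM^{\dagger}$ the projection onto its column space.

Take $A\in\C_{r}^{m\times n}$ and $B\in\C_{s}^{m\times n}$ with $r,s\geq1$, and put $E=B-A$ and $\tE=B^{\dagger}-A^{\dagger}$. The estimates of Chen et al.~\cite{Chen2016} and Sun~\cite{Sun1984} are, in this order,
\[
\|P_{B}-P_{A}\|_{F}^{2}\leq\|EA^{\dagger}\|_{F}^{2}+\|EB^{\dagger}\|_{F}^{2}\leq\big(\|A^{\dagger}\|_{2}^{2}+\|B^{\dagger}\|_{2}^{2}\big)\|E\|_{F}^{2}.
\]
Xu~\cite{Xu} sharpened these estimates, and those of Li et al.~\cite{Li2018}, by treating $E$ and $\tE$ on an equal footing. For instance, with $\kappa=\max\{\|A^{\dagger}\|_{2}^{2},\|B^{\dagger}\|_{2}^{2}\}$, \cite[Corollaries 3.3 and 3.4]{Xu} give
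\begin{align*}
\|P_{B}-P_{A}\|_{F}^{2}+\|P_{B^{\ast}}-P_{A^{\ast}}\|_{F}^{2}&\leq\kappa\big(2\|E\|_{F}^{2}-\|A\tE B\|_{F}^{2}-\|B\tE A\|_{F}^{2}\big),\\
\|P_{B}-P_{A}\|_{F}^{2}+\|P_{B^{\ast}}-P_{A^{\ast}}\|_{F}^{2}&\geq\kappa^{-1}\big(2\|\tE\|_{F}^{2}-\|A^{\dagger}EB^{\dagger}\|_{F}^{2}-\|B^{\dagger}EA^{\dagger}\|_{F}^{2}\big).
\end{align*}
Every identity and estimate in~\cite{Xu} that involves $E$ or $\tE$ also involves $A$ or $B$. This raises a question: \emph{do $E$, $\tE$, and the ranks already determine the change in the projection?}

We call $(E,\tE)$ the \emph{data} of $(A,B)$. The \emph{mirror pair} $(-B,-A)$ has the same data, so the sign of $P_{B}-P_{A}$ is lost when $r=s$. More can be lost. The rank-one pairs
\begin{equation}\label{Ex0}
A=\mat{1&0\\0&0},\ B=\mat{0&0\\1&0}\qquad\text{and}\qquad A'=\frac12\mat{1&-1\\-1&1},\ B'=\frac12\mat{-1&-1\\1&1}
\end{equation}
have the same difference $E$, and $\tE=E^{\ast}$ for both. Yet $\|P_{B}-P_{A}\|_{F}^{2}=2$, while $P_{B'}=P_{A'}$.

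In this paper, we find all sizes and ranks for which such ambiguity is exceptional. Unless $r=s=\min\{m,n\}\geq2$, a generic pair is determined by its data and its ranks, up to mirroring (Theorem~\ref{main}). Thus a rank deficiency of one, in just one of the matrices, suffices to recover both. If $r=s=\min\{m,n\}$, then generically at least $2^{r}$ pairs have the same data (Theorem~\ref{full}). The deviation $\|P_{B}-P_{A}\|_{F}$ is generically determined in every case except $m>n=r=s\geq2$ (Corollary~\ref{cor}).

We have not found this question in the literature. Recovering two positive definite matrices from two of their means is known as the inverse mean problem~\cite{Anderson1987,Lim2005}, and our elementary Lemma~\ref{square} is of that kind. The closest uniqueness results concern tensors. Indeed, the singular value decompositions (SVDs) of $A$ and $B$ express the $m\times n\times2$ tensor with slices $E$ and $\tE^{\ast}$ as a sum of $r+s$ rank-one terms. Jennrich's method~\cite{Harshman1970,Leurgans1993} and Kruskal's theorem~\cite{Kruskal1977} apply to this sum only if $r+s\leq\min\{m,n\}$; Theorem~\ref{pencil} records what Jennrich's method gives. Our result extends to $r+s=2\min\{m,n\}-1$. Its proof borrows from the theory of secant varieties the principle that competing decompositions of a generic point have the same tangent space (see, e.g.,~\cite{Chiantini2012}).

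Section~\ref{sec:pre} collects some block formulas and treats nonsingular pairs. Section~\ref{sec:main} contains the uniqueness and nonuniqueness theorems, and Section~\ref{sec:ex} gives examples.

\section{Preliminaries}\label{sec:pre}

The set $\X=\C_{r}^{m\times n}\times\C_{s}^{m\times n}$ is a connected manifold of real dimension
\[
d=2(2mn-c),\qquad c=(m-r)(n-r)+(m-s)(n-s).
\]
We study the fibers of the map
\[
\Phi(A,B)=(B-A,\,B^{\dagger}-A^{\dagger}),
\]
which is real-analytic and semialgebraic on $\X$. A property is \emph{generic} if it holds outside a semialgebraic set of smaller dimension, and hence on a dense open set of full measure. Dimensions of sets are real dimensions. Taking closures or semialgebraic images does not raise the dimension of a semialgebraic set, and finite-to-one semialgebraic maps preserve it~\cite{BCR}. Removing a closed semialgebraic set of codimension at least two leaves a connected manifold connected.

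By mirroring and taking adjoints, we may assume in the lemmas and proofs that
\[
1\leq r\leq s\leq n\leq m.
\]

The tangent space of $\C_{r}^{m\times n}$ at $A$ is $\T_{A}=\{H:(I-P_{A})H(I-P_{A^{\ast}})=0\}$. The derivative of $A\mapsto A^{\dagger}$ on it is~\cite{Golub1973}
\[
L_{A}H=-A^{\dagger}HA^{\dagger}+A^{\dagger}A^{\dagger\ast}H^{\ast}(I-P_{A})+(I-P_{A^{\ast}})H^{\ast}A^{\dagger\ast}A^{\dagger}.
\]
This real-linear map is injective on $\T_A$, since $(A^{\dagger})^{\dagger}=A$. The map $\Phi$ fails to be an immersion at $(A,B)$ exactly when $L_{A}H=L_{B}H$ for some nonzero $H\in\T_{A}\cap\T_{B}$. We denote the set of these \emph{critical} pairs by $\mathscr{S}$.

Unless stated otherwise, matrices are partitioned after the first $r$ rows and columns. Let $J=I_{s-r}\oplus0\in\C^{(m-r)\times(n-r)}$. If $B=N\oplus\beta J$ with $N$ nonsingular and $\beta>0$, then $H\in\T_{B}$ means $H_{22}\in\T_{J}$, and
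\begin{equation}\label{LB}
\begin{aligned}
(L_{B}H)_{11}&=-N^{-1}H_{11}N^{-1},\qquad (L_{B}H)_{22}=\beta^{-2}L_{J}H_{22},\\
(L_{B}H)_{12}&=(N^{\ast}N)^{-1}H_{21}^{\ast}(I-JJ^{\ast})-\beta^{-1}N^{-1}H_{12}J^{\ast},\\
(L_{B}H)_{21}&=(I-J^{\ast}J)H_{12}^{\ast}(NN^{\ast})^{-1}-\beta^{-1}J^{\ast}H_{21}N^{-1}.
\end{aligned}
\end{equation}
Here $L_{J}$ is an isometry on $\T_J$: in the block form of $J$,
\begin{equation}\label{LJ}
L_{J}\mat{G_{11}&G_{12}\\G_{21}&0}=\mat{-G_{11}&G_{21}^{\ast}\\G_{12}^{\ast}&0}.
\end{equation}
Replacing $J$ by $0$ and $N$ by $M$ in~\eqref{LB} gives $L_{M\oplus0}$. The matrices of rank $r$ with nonsingular leading block are parametrized by
\begin{equation}\label{chart}
\mathcal{A}(M,x,y)=\mat{I\\x}M\,(I,\ y),\qquad
\mathcal{A}(M,x,y)^{\dagger}=\mat{I\\y^{\ast}}(I+yy^{\ast})^{-1}M^{-1}(I+x^{\ast}x)^{-1}(I,\ x^{\ast}).
\end{equation}

A pair of $r\times r$ matrices will be called \emph{regular} if it has the form
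\begin{equation}\label{MN}
M=\tfrac12C(T-I),\qquad N=\tfrac12C(T+I),
\end{equation}
where $C$ is nonsingular and the eigenvalues of $T^{2}$ are simple and different from $0$ and $1$. A generic pair of $r\times r$ matrices is regular.

\begin{lemma}\label{square}
Let $(M,N)$ be regular. Its data $(C,\wt{C})$ satisfy $\wt{C}C=4(I-T^{2})^{-1}$. Exactly $2^{r}$ nonsingular pairs have these data, namely those obtained by replacing $T$ in~\eqref{MN} with a square root $T'$ of $T^{2}$.
\end{lemma}

\begin{proof}
Every nonsingular pair with difference $C$ has the form~\eqref{MN} for a unique matrix $T'$. The difference of its inverses, multiplied on the right by $C$, is $2(T'+I)^{-1}-2(T'-I)^{-1}=4(I-T'^{2})^{-1}$. A matrix of order $r$ with simple nonzero eigenvalues has exactly $2^{r}$ square roots.
\end{proof}

We call these $2^{r}$ pairs the \emph{companions} of $(M,N)$. Since $(C,T)\mapsto(C,T^{2})$ is finite-to-one on regular pairs, any given generic property is shared by all companions of a generic pair.

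\begin{lemma}\label{immersion}
Let $(M,N)$ be regular, and let $N^{\ast}N-M^{\ast}M$ and $NN^{\ast}-MM^{\ast}$ be nonsingular. Then $(M\oplus0,N\oplus\beta J)\notin\mathscr{S}$ for all large $\beta$.
\end{lemma}

\begin{proof}
Let $H\in\T_{A}\cap\T_{B}$ satisfy $L_{A}H=L_{B}H$ at this pair. Then $H_{22}=0$. By~\eqref{LB}, $G=N^{-1}H_{11}$ satisfies $RGR=G$, where $R=M^{-1}N=(T-I)^{-1}(T+I)$. The eigenvalues of $T$ satisfy $t_{i}+t_{j}\neq0$ for all $i,j$, so those of $R$ satisfy $\rho_{i}\rho_{j}\neq1$. Hence $H_{11}=0$. The equations for $H_{12}$ and $H_{21}$ have only the zero solution when $\beta^{-1}$ is replaced by $0$, and therefore also when $\beta$ is large.
\end{proof}

\begin{lemma}\label{limit}
{\rm(i)} If $\Phi(A_{k},B_{k})\to(E,\tE)$, $t_{k}\to\infty$, and $t_{k}^{-1}(B_{k},B_{k}^{\dagger})\to(X,Y)$, then
\begin{equation}\label{XY}
XY=0,\qquad X\tE+EY=0,\qquad YE+\tE X=0.
\end{equation}

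{\rm(ii)} If all eigenvalues of $\tE E$ are simple and nonzero, then~\eqref{XY} implies $X=0$ and $Y=0$.
\end{lemma}

\begin{proof}
For any pair, $P_{B}-P_{A}=B\tE+EB^{\dagger}-E\tE$ and $P_{B^{\ast}}-P_{A^{\ast}}=B^{\dagger}E+\tE B-\tE E$. Dividing these identities by $t_{k}$, and $B_kB_k^{\dagger}=P_{B_k}$ by $t_{k}^{2}$, gives (i).

For (ii), put $K=\tE X=-YE$. Then $K^{2}=-\tE XYE=0$ and $K\tE E=-\tE EYE=\tE EK$. A nilpotent matrix that commutes with a matrix with simple eigenvalues is zero. Thus $X\tE E=EK=0$, so $X=0$. Then $EY=0$, so $Y=0$.
\end{proof}

If instead $\Phi(A_{k},B_{k})$ and $(B_{k},B_{k}^{\dagger})$ are bounded, then so is $(A_{k},A_{k}^{\dagger})$, and a subsequence of $(A_k,B_k)$ converges in $\X$.

\section{Main results}\label{sec:main}

We begin with small ranks, where Jennrich's method~\cite{Harshman1970,Leurgans1993} yields a formula.

\begin{theorem}\label{pencil}
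Let $A=U_{1}\Sigma_{1}V_{1}^{\ast}$ and $B=\wt{U}_{1}\wt{\Sigma}_{1}\wt{V}_{1}^{\ast}$ be compact SVDs. Suppose that $\rank(E)=r+s$ and that the $r+s$ positive singular values of $A$ and $B$ are distinct. Then $E\tE^{\dagger\ast}$ has $r+s$ simple nonzero eigenvalues, and its corresponding unit eigenvectors $x_{j}$ satisfy
\begin{equation}\label{formula}
\|P_{B}-P_{A}\|_{F}^{2}=r+s-2\sum_{i<j}|x_{i}^{\ast}x_{j}|^{2}.
\end{equation}
If also $U_{1}^{\ast}\wt{U}_{1}$ has no zero entry, then every pair in $\X$ with the same data is $(A,B)$ or $(-B,-A)$.
\end{theorem}

\begin{proof}
Put $X=(U_{1},\wt{U}_{1})$, $Y=(-V_{1},\wt{V}_{1})$, and $\Sigma=\Sigma_{1}\oplus\wt{\Sigma}_{1}$. Then $E=X\Sigma Y^{\ast}$ and $\tE^{\ast}=X\Sigma^{-1}Y^{\ast}$. Both $X$ and $Y$ have full column rank, so $E\tE^{\dagger\ast}=X\Sigma^{2}X^{\dagger}$. The $x_{j}$ are therefore the columns of $X$, up to order and phase, and~\eqref{formula} follows from $\|P_{B}-P_{A}\|_{F}^{2}=r+s-2\|U_{1}^{\ast}\wt{U}_{1}\|_{F}^{2}$.

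Applying the spectral projections of $E\tE^{\dagger\ast}$ to $E$ gives the rank-one terms in the SVDs of $-A$ and $B$. The same computation applies to any pair in $\X$ with these data. Such a pair thus corresponds to a splitting of the $x_{j}$ into two orthonormal families. If $U_{1}^{\ast}\wt{U}_{1}$ has no zero entry, the splitting is unique up to order.
\end{proof}

For larger ranks we argue by continuation. A second solution that persists as $(A,B)$ moves could be lost by diverging or by becoming critical. We show that both events have codimension at least two, so that the solutions can be counted near one convenient pair.

\subsection{Divergent pairs}

Let $\mathscr{D}$ be the set of limits of $\Phi(w_{k})$ along sequences $w_{k}\in\X$ with no subsequence converging in $\X$. It is closed, and $\Phi$ is proper over its complement.

\begin{lemma}\label{diverge}
The set $\mathscr{D}$ is contained in a semialgebraic set of dimension at most $d-2$.
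\end{lemma}

\begin{proof}
Let $(A_{k},B_{k})$ be such a sequence, with data $(E_k,\tE_k)\to(E,\tE)$. Passing to a subsequence, we assume that all singular vectors converge and that each positive singular value converges in $[0,\infty]$. The Hermitian matrix $\mathbf{A}_{k}=\left(\begin{smallmatrix}0&A_{k}\\A_{k}^{\ast}&0\end{smallmatrix}\right)$ has eigenvalues $\pm\sigma$ and $0$, with eigenvectors formed from the singular vectors of $A_k$. Define $\mathbf{B}_{k}$ likewise. We say that an eigenvalue has type 1 if its modulus tends to $\infty$, type 2 if it is nonzero and tends to $0$, and type 3 otherwise.

If $\mathbf{A}_{k}f=af$ and $\mathbf{B}_{k}g=bg$ for unit vectors $f$ and $g$, then
\begin{equation}\label{ab}
g^{\ast}(\mathbf{B}_{k}-\mathbf{A}_{k})f=(b-a)\,g^{\ast}f,\qquad
g^{\ast}(\mathbf{B}_{k}^{\dagger}-\mathbf{A}_{k}^{\dagger})f=(b^{\dagger}-a^{\dagger})\,g^{\ast}f.
\end{equation}
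The left-hand sides are bounded, so $g^{\ast}f\to0$ whenever $a$ and $b$ have different types. Hence the limiting singular vectors of $A_{k}$ and of $B_{k}$, grouped by type, give the same orthogonal decompositions
\[
\C^{m}=\mathcal{U}_{1}\oplus\mathcal{U}_{2}\oplus\mathcal{U}_{3},\qquad\C^{n}=\mathcal{V}_{1}\oplus\mathcal{V}_{2}\oplus\mathcal{V}_{3}.
\]
Let their complex dimensions be $(p,q,m')$ and $(p,q,n')$. Since the sequence diverges, $p+q\geq1$. In the corresponding block form we have:
\begin{itemize}
\item[(a)] the blocks $\tE_{11},\tE_{13},\tE_{31}$ and $E_{22},E_{23},E_{32}$ vanish;
\item[(b)] $(E_{33},\tE_{33})$ is the data of a pair of $m'\times n'$ matrices of ranks $r-p-q$ and $s-p-q$;
\item[(c)] $\tr(\tE_{12}E_{21})=\tr(\tE_{21}E_{12})$.
\end{itemize}
Statements (a) and (b) follow by taking limits in~\eqref{ab}. For (c), let $U\Sigma V^{\ast}$ be the type 2 part of the SVD of $A_{k}$, and let $\wt{U}\wt{\Sigma}\wt{V}^{\ast}$ be the type 1 part of that of $B_{k}$. As in the block formulas of~\cite[Section 3.1]{Xu},
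\[
\wt{V}^{\ast}\tE_{k}U=-\wt{\Sigma}^{-1}(\wt{U}^{\ast}E_{k}V)\Sigma^{-1},\qquad
V^{\ast}\tE_{k}\wt{U}=-\Sigma^{-1}(U^{\ast}E_{k}\wt{V})\wt{\Sigma}^{-1}.
\]
Therefore $\tr(\wt{V}^{\ast}\tE_{k}U\cdot U^{\ast}E_{k}\wt{V})=\tr(V^{\ast}\tE_{k}\wt{U}\cdot\wt{U}^{\ast}E_{k}V)$, and (c) is the limit of this identity.

The two decompositions depend on $4pq+2(p+q)(m'+n')$ real parameters. Once they are fixed, conditions (a), (b), and (c) concern disjoint sets of blocks. Condition (a) has codimension $2(p^{2}+q^{2})+2(p+q)(m'+n')$. Condition (b) has codimension at least $2c$, because the coranks are unchanged. Condition (c) has codimension $2\delta$, where $\delta=1$ if $pq>0$ and $\delta=0$ otherwise. The possible limits thus lie in a semialgebraic set of dimension at most
\[
4mn-2c-2(p-q)^{2}-2\delta\leq d-2.\qedhere
\]
\end{proof}

\subsection{Critical pairs}

\begin{lemma}\label{critical}
If $r<n$ and $(r,s)\neq(1,1)$, then $\dim\mathscr{S}\leq d-2$.
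\end{lemma}

\begin{proof}
Call $\tau\in\C\cup\{\infty\}$ an \emph{eigenvalue} of $(A,B)$ if the complexification of the real-linear system
\begin{equation}\label{eig}
H\in\T_{A}\cap\T_{B},\qquad L_{A}H=\tau L_{B}H
\end{equation}
has a nonzero solution; for $\tau=\infty$ the equation is $L_{B}H=0$. Neither $0$ nor $\infty$ is an eigenvalue, so each pair has finitely many. The pairs that have an eigenvalue form a semialgebraic set $\mathscr{Z}$. This set is also real-analytic: locally it is defined by the resultant system of the homogenized maximal minors of~\eqref{eig}.

If $(A,B)\in\mathscr{S}$ and $t>0$, then $t^{2}$ is an eigenvalue of $(A,tB)$, since $L_{tB}=t^{-2}L_{B}$. Hence $(A,B,t)\mapsto(A,tB)$ is a finite-to-one map from $\mathscr{S}\times(0,\infty)$ into $\mathscr{Z}$, and $\dim\mathscr{S}\leq\dim\mathscr{Z}-1$. As $\X$ is connected, \emph{it suffices to find one pair without eigenvalues}.

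\smallskip
\emph{A limiting system.}
Choose $N=\diag(b_{1},\ldots,b_{r})$ so that the numbers $b_{i}b_{j}$ and $\bar{b}_{i}\bar{b}_{j}$ $(i\leq j)$ are all distinct, the moduli $|b_{i}|$ are distinct, and $b_{i}/b_{j}\notin\mathbb{R}$ for $i\neq j$. Put
\[
\Lambda=(N^{\ast}N)^{-1},\quad\one=(1,\ldots,1)^{T},\quad z=(2,3,\ldots,r+1)^{T},\quad x=e_{1}\one^{T},\quad y=ze_{1}^{T},
\]
where $e_1$ is the first coordinate vector of the appropriate size. We take $A=\mathcal{A}(M,\varepsilon x,\varepsilon y)$ and $B=N\oplus\beta J$.

Differentiate~\eqref{chart} in the direction $(h,\varepsilon\xi,\varepsilon\eta)$. Divide the off-diagonal blocks by $\varepsilon$ and the $(2,2)$ blocks by $\varepsilon^{2}$. By~\eqref{LB}, this scaling preserves $\T_{B}$ and commutes with $L_{B}$. As $\varepsilon\to0$, the system~\eqref{eig} tends to
\begin{equation}\label{limsys}
H\in\T_{B},\qquad\tH=\tau L_{B}H,
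\end{equation}
where, with $\wt{h}=-M^{-1}hM^{-1}$,
\begin{align*}
H&=\mat{h&M\eta+hy\\\xi M+xh&\xi My+xhy+xM\eta},\\
\tH&=\mat{\wt{h}&M^{-1}\xi^{\ast}+\wt{h}x^{\ast}\\\eta^{\ast}M^{-1}+y^{\ast}\wt{h}&\eta^{\ast}M^{-1}x^{\ast}+y^{\ast}\wt{h}x^{\ast}+y^{\ast}M^{-1}\xi^{\ast}}.
\end{align*}
By compactness of $\C\cup\{\infty\}$, it is enough to choose $M$ and $\beta$ so that the complexification of~\eqref{limsys} has only the zero solution for every $\tau$. This is clear for $\tau=0,\infty$.

To complexify, we replace $h^{\ast},\xi^{\ast},\eta^{\ast}$ by independent unknowns $h^{\#},\xi^{\#},\eta^{\#}$, and we add to each equation its \emph{twin}, the formal adjoint with $\tau$ left unchanged. Formal adjoints of other expressions are also marked by $\#$. For $M=I$, the system consists of the following equations and their twins:
\begin{subequations}
\begin{align}
&h=\tau N^{-1}hN^{-1},\label{s11}\\
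&\xi^{\#}-hx^{\ast}=\tau\Lambda(\xi^{\#}+h^{\#}x^{\ast})(I-JJ^{\ast})-\tau\beta^{-1}N^{-1}(\eta+hy)J^{\ast},\label{s12}\\
&\eta^{\#}-y^{\ast}h=\tau(I-J^{\ast}J)(\eta^{\#}+y^{\ast}h^{\#})\Lambda-\tau\beta^{-1}J^{\ast}(\xi+xh)N^{-1},\label{s21}\\
&H_{22}\in\T_{J},\qquad\tH_{22}=\tau\beta^{-2}L_{J}H_{22}.\label{s22}
\end{align}
\end{subequations}
Moreover, for $M=I$,
\begin{equation}\label{diff}
H_{22}-\tH_{22}^{\#}=x(h+h^{\#})y,\qquad H_{22}^{\#}-\tH_{22}=y^{\ast}(h+h^{\#})x^{\ast}.
\end{equation}
Complex conjugation sends $(h,h^{\#},\tau)$ to $(h^{\#\ast},h^{\ast},\bar\tau)$, acts likewise on $\xi$ and $\eta$, and preserves the solutions. Up to this symmetry, \eqref{s11} and its twin show that either $h=h^{\#}=0$, or
\begin{equation}\label{res}
\tau=b_{i}b_{j},\quad h^{\#}=0,\quad\text{and only the entries $h_{ij}$, $h_{ji}$ of $h$ can be nonzero.}
\end{equation}

\smallskip
\emph{Case 1: $s=r\geq2$.}
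Here $J=0$, so $H_{22}$, $\tH_{22}$, and their formal adjoints vanish. First take $M=I$. Under~\eqref{res}, the identities~\eqref{diff} give $\one^{T}hz=z^{T}h\one=0$. Since the $z_{i}$ are positive and distinct, $h=0$. As $\tau$ is not real, \eqref{s12}, \eqref{s21}, and their twins force the other unknowns to vanish. So there is no nonzero solution when $\tau$ is one of the numbers $b_{i}b_{j}$, $\bar{b}_{i}\bar{b}_{j}$.

Now take $M=I+tK$, where $t>0$ is small, the first row of $K$ is $(0,1,\ldots,1)$, and its other rows are zero. By continuity, there is no nonzero solution for $\tau$ near the numbers just listed. For all other $\tau$ the $(1,1)$ equations give $h=h^{\#}=0$, and then
\[
\xi=\tau\xi M\Lambda M^{\ast},\qquad\eta=\tau M^{\ast}\Lambda M\eta,\qquad\xi My+xM\eta=0.
\]
The matrices $M\Lambda M^{\ast}$ and $M^{\ast}\Lambda M$ are similar to $\Lambda M^{\ast}M$ and $\Lambda MM^{\ast}$. Their simple eigenvalues near $\Lambda_{ii}$ therefore differ by
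\[
t^{2}\Lambda_{ii}(K^{\ast}K-KK^{\ast})_{ii}+O(t^{3})\neq0.
\]
Thus their spectra are disjoint, and $\xi=0$ or $\eta=0$. If $\eta=0$, the rows of $\xi$ are multiples of one left eigenvector $\ell$ close to a coordinate vector. Since $\ell My\neq0$, we get $\xi=0$. In the same way $\xi=0$ implies $\eta=0$. By conjugation, $\xi^{\#}$ and $\eta^{\#}$ vanish as well.

\smallskip
\emph{Case 2: $s>r$.}
Take $M=I$ and $\beta$ large. Suppose first that $h=h^{\#}=0$. By~\eqref{s12}, \eqref{s21}, and their twins, the entries $\xi_{li},\eta_{il},\xi^{\#}_{il},\eta^{\#}_{li}$ vanish unless $\tau\in\{|b_{i}|^{2},\pm\beta|b_{i}|\}$. A nonzero solution therefore involves only one index $i$, and $|\tau|\neq\beta^{2}$. By~\eqref{diff}, $(\tH_{22},\tH_{22}^{\#})=(H_{22}^{\#},H_{22})$. Since $L_{J}$ is an isometry, \eqref{s22} and its twin give $H_{22}=0$ and $H_{22}^{\#}=0$. Hence the entries with $l\geq2$ vanish, and
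\[
z_{i}\xi_{1i}+\eta_{i1}=0,\qquad z_{i}\xi^{\#}_{i1}+\eta^{\#}_{1i}=0.
\]
But $(\xi^{\#}_{i1},\eta^{\#}_{1i})=-\tau(\beta b_{i})^{-1}(\eta_{i1},\xi_{1i})$ by~\eqref{s12} and~\eqref{s21}. As $z_{i}>1$, all unknowns vanish.

Suppose next that~\eqref{res} holds with $\|h\|_{F}=1$. Let $\xi_{1},\eta^{\#}_{1}$ be the first rows of $\xi,\eta^{\#}$, and let $\eta_{1},\xi^{\#}_{1}$ be the first columns of $\eta,\xi^{\#}$. Equations~\eqref{s12}, \eqref{s21}, and their twins yield
\[
\xi_{1}^{\#}=h\one+O(\beta^{-1}),\quad\eta_{1}^{\#}=z^{T}h+O(\beta^{-1}),\quad
\beta\xi_{1}=-\tau\eta_{1}^{\#}N^{-\ast},\quad\beta\eta_{1}=-\tau N^{-\ast}\xi_{1}^{\#}.
\]
By~\eqref{s22} and its twin, $\eta_{1}^{\#}\one-z^{T}h\one+z^{T}\xi_{1}^{\#}$ and $\one^{T}\eta_{1}+\xi_{1}z$ are $O(\beta^{-2})$. Consequently,
\[
z^{T}h\one=O(\beta^{-1}),\qquad\one^{T}N^{-\ast}h\one+z^{T}hN^{-\ast}z=O(\beta^{-1}).
\]
If $i=j$, the first relation is impossible for large $\beta$. If $i\neq j$, the two linear forms in $(h_{ij},h_{ji})$ have determinant
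\[
\frac{z_{j}(z_{i}^{2}-1)}{\bar{b}_{i}}-\frac{z_{i}(z_{j}^{2}-1)}{\bar{b}_{j}},
\]
which is nonzero because $b_{i}/b_{j}\notin\mathbb{R}$. This again contradicts $\|h\|_{F}=1$ for large $\beta$.
\end{proof}

\subsection{Generic uniqueness}

Let $w$ and $w'$ be noncritical pairs with the same data. Small neighborhoods $O$ of $w$ and $O'$ of $w'$ are embedded by $\Phi$ as analytic submanifolds of dimension $d$. We write $w\sim w'$ if these submanifolds have the same germ at $\Phi(w)$. If $O$ is connected and small enough, then $O\cap\Phi^{-1}(\Phi(O'))$ is an analytic subset of $O$. Hence
\begin{equation}\label{alt}
\text{either $w\sim w'$, or $O\cap\Phi^{-1}(\Phi(O'))$ is nowhere dense.}
\end{equation}
In particular, if $w_{k}\sim w_{k}'$, $w_{k}\to w$, and $w_{k}'\to w'$, then $w\sim w'$.

\begin{lemma}\label{count}
Let $r<n$ and $(r,s)\neq(1,1)$. There are a dense open set $\X_{0}\subset\X\setminus\mathscr{S}$ and an integer $\nu$ such that every $w\in\X_{0}$ is equivalent to exactly $\nu$ pairs. The fiber of $\Phi$ through a generic pair has exactly $\nu$ points.
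\end{lemma}

\begin{proof}
By Lemmas~\ref{diverge} and~\ref{critical}, $\mathscr{D}\cup\Phi(\mathscr{S})$ lies in a closed semialgebraic set $\mathscr{B}$ of dimension at most $d-2$. Since $\Phi$ is an immersion outside $\mathscr{S}$, also $\dim\Phi^{-1}(\mathscr{B})\leq d-2$. Thus $\X_{0}=\X\setminus\Phi^{-1}(\mathscr{B})$ is open, dense, and connected.

Over the complement of $\mathscr{B}$, the map $\Phi$ is a proper immersion. So the fiber through $w\in\X_{0}$ is a finite set $\{w_{j}\}$. The fiber through a nearby pair $v$ lies in small disjoint neighborhoods of the $w_{j}$, with at most one point in each. If $w_{j}\sim w$, this point exists and is equivalent to $v$. Otherwise, by~\eqref{alt}, it is never equivalent to $v$, and it exists only for a nowhere dense set of $v$.

The size of the equivalence class is therefore locally constant on $\X_{0}$, and hence equal to a constant $\nu$. The pairs whose fiber does not have $\nu$ points form a semialgebraic set with empty interior.
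\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
Let $1\leq r,s\leq\min\{m,n\}$, and exclude the case $r=s=\min\{m,n\}\geq2$. For a generic $(A,B)\in\C_{r}^{m\times n}\times\C_{s}^{m\times n}$, the only solutions $(A',B')\in\C_{r}^{m\times n}\times\C_{s}^{m\times n}$ of
\[
B'-A'=B-A,\qquad B'^{\dagger}-A'^{\dagger}=B^{\dagger}-A^{\dagger}
\]
are $(A,B)$ and, if $r=s$, its mirror $(-B,-A)$.
\end{theorem}

\begin{proof}
If $n=1$, then $\tE^{\ast}=B/\|B\|_{2}^{2}-A/\|A\|_{2}^{2}$. Generically $E$ and $\tE^{\ast}$ are linearly independent over $\mathbb{R}$, so every solution lies in the real plane that they span. Identify this plane isometrically with $\C$. The data then give $B-A$ and $AB$, which determine the unordered pair $\{B,-A\}$. If $r=s=1$ and $n\geq2$, the hypotheses of Theorem~\ref{pencil} hold generically. In all remaining cases Lemma~\ref{count} applies.

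\smallskip
\emph{Step 1: choice of a base pair.}
We choose a regular pair $(M,N)$ such that all its companions satisfy the hypotheses of Lemma~\ref{immersion}, and
\begin{equation}\label{sep}
\|M'\|_{F}^{2}+\|N'\|_{F}^{2}\neq\|M\|_{F}^{2}+\|N\|_{F}^{2}
\end{equation}
for each companion $(M',N')$ other than $(M,N)$ and $(-N,-M)$.

The first requirement is generic and the second is open, so we need only check that the second can be met. By~\eqref{MN}, it says that $\|CT'\|_{F}\neq\|CT\|_{F}$ for $T'\neq\pm T$. Take $T$ with no two eigenvectors orthogonal. For $T'\neq\pm T$, the two eigenspaces of the involution $T^{-1}T'$ are spanned by eigenvectors of $T$, so $T^{-1}T'$ is not unitary. Thus $T'T'^{\ast}\neq TT^{\ast}$, and a generic $C$ will do.

Put $w_{0}=(M\oplus0,N\oplus\beta J)$. The number $\beta$ is fixed, large enough for Lemma~\ref{immersion} to apply to all companions and for Step 5 below. Take $w_{k}\in\X_{0}$ with $w_{k}\to w_{0}$. If the theorem fails, Lemma~\ref{count} provides pairs $w_{k}'=(A_{k}',B_{k}')\sim w_{k}$ that differ from $w_{k}$ and from its mirror. We derive a contradiction, passing to subsequences as needed.

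\smallskip
\emph{Step 2: the tangent space restricts the limits.}
We claim that every limit $(X,Y)$ of positive multiples of $(B_{k}',B_{k}'^{\dagger})$ has the form
\begin{equation}\label{form}
X=X_{1}\oplus\lambda J,\qquad Y=Y_{1}\oplus\lambda\beta^{-2}J^{\ast},\qquad\lambda\in\C.
\end{equation}
In this step, rows and columns are split into three groups: the first $r$, the next $s-r$, and the rest. By~\eqref{LB} and~\eqref{LJ}, every $(H,\tH)$ in the range $\mathscr{H}$ of $d\Phi(w_{0})$ satisfies
\begin{equation}\label{tan}
H_{22}=-\beta^{2}\tH_{22},\qquad H_{33}=0,\qquad\tH_{33}=0,\qquad H_{32}=\beta^{2}\tH_{23}^{\ast}.
\end{equation}
The ranges of $d\Phi(w_{k}')$ and $d\Phi(w_{k})$ coincide, and they converge to $\mathscr{H}$ because $w_{0}$ is noncritical. Multiplying $B_{k}'$ by $e^{tS}$ on either side and differentiating, we find
\[
(SX,-YS)\in\mathscr{H},\qquad(XS,-SY)\in\mathscr{H}
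\]
for all skew-Hermitian $S$ of the appropriate orders.

The first three relations in~\eqref{tan} are complex-linear, so they hold for these vectors with arbitrary $S$. The first gives $(SX)_{22}=\beta^{2}(YS)_{22}$ and $(XS)_{22}=\beta^{2}(SY)_{22}$. Hence the second block rows and columns of $X$ and $Y$ vanish, except that $X_{22}=\beta^{2}Y_{22}=\lambda I$. If $s<n$, the next two relations show that the third block rows and columns vanish.

If $s=n<m$, then $r<s$ and $B_{k}'$ has full column rank. Thus $(B_{k}'e^{tS})^{\dagger}=e^{-tS}B_{k}'^{\dagger}$ for every $S$, and the last relation gives $(XS)_{32}=-\beta^{2}((SY)_{23})^{\ast}$ for every $S$. One side is linear in $S$ and the other is antilinear, so both vanish. Therefore the third block row of $X$ and the third block column of $Y$ are zero. If $s=n=m$, there is no third group. This proves~\eqref{form}.

\smallskip
\emph{Step 3: the pairs $w_{k}'$ converge.}
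If $(B_{k}',B_{k}'^{\dagger})$ were unbounded, normalization would give a nonzero limit satisfying~\eqref{XY} and~\eqref{form}. Then $XY=0$ would give $\lambda J=0$. Lemma~\ref{limit}(ii), applied to the data $(C,\wt{C})$ of $(M,N)$, would give $X_{1}=Y_{1}=0$, which is impossible.

So $w_{k}'$ tends to some $w_{0}'=(A',B')\in\X$ with the same data as $w_{0}$. By~\eqref{form}, $B'=N'\oplus\lambda J$ with $N'$ nonsingular. If $s>r$, then $\lambda^{-1}=\lambda\beta^{-2}$, so $\lambda=\pm\beta$. The value $-\beta$ would give $A'$ the block $-2\beta J$ and $A'^{\dagger}$ the block $-2\beta^{-1}J^{\ast}$, which is impossible. Hence
\[
w_{0}'=(M'\oplus0,\,N'\oplus\beta J)
\]
for a companion $(M',N')$. This pair is noncritical, so $w_{0}'\sim w_{0}$ by~\eqref{alt}.

It remains to show that $w_{0}'$ is $w_{0}$ or, when $r=s$, its mirror. Local injectivity of $\Phi$ then contradicts the choice of $w_{k}'$. We compare the second-order terms of the common image germ.

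\smallskip
\emph{Step 4: the case $r=s$.}
Near $w_{0}$, write $A=\mathcal{A}(\widehat{M},x,y)$ and $B=\mathcal{A}(\widehat{N},x',y')$. By~\eqref{chart}, to first order,
\[
u:=(E_{21},\ \tE_{12}^{\ast})=(-x,\ x')R_{1},\qquad v:=\mat{E_{12}\\\tE_{21}^{\ast}}=R_{2}\mat{-y\\y'},
\]
where the matrices
\[
R_{1}=\mat{M&M^{-\ast}\\N&N^{-\ast}},\qquad R_{2}=\mat{M&N\\M^{-\ast}&N^{-\ast}}
\]
are nonsingular by Step 1. Thus $E_{11},\tE_{11},u,v$ are coordinates on the image germ. In these coordinates, $E_{22}=uQ_{1}v$ and $\tE_{22}^{\ast}=uQ_{2}v$ up to third-order terms, with
\[
Q_{1}=R_{1}^{-1}\big((-M)\oplus N\big)R_{2}^{-1},\qquad Q_{2}=R_{1}^{-1}\big((-M^{-\ast})\oplus N^{-\ast}\big)R_{2}^{-1}.
\]
Since $m,n>r$, the germ determines $Q_{1}$ and $Q_{2}$, and hence the number
\[
\tr(Q_{1}Q_{2}^{-1})=\|M\|_{F}^{2}+\|N\|_{F}^{2}.
\]
The same computation applies at $w_{0}'$. By~\eqref{sep}, $w_{0}'$ is $w_{0}$ or its mirror.

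\smallskip
\emph{Step 5: the case $r<s$.}
There is a unique local diffeomorphism $\psi$ with $\psi(w_{0})=w_{0}'$ and $\Phi\circ\psi=\Phi$. By uniqueness, it commutes with multiplication of both matrices by $I_{s}\oplus(-I)$ on the left or on the right. It therefore preserves the pairs supported in the leading $s\times s$ block, and we may assume $m=n=s$.

Near $w_{0}$, write $A=\mathcal{A}(\widehat{M},x,y)$. To first order,
\begin{align*}
E_{12}&=B_{12}-My,&\tE_{12}&=-M^{-1}x^{\ast}-\beta^{-1}N^{-1}B_{12},\\
E_{21}&=B_{21}-xM,&\tE_{21}&=-y^{\ast}M^{-1}-\beta^{-1}B_{21}N^{-1}.
\end{align*}
The blocks of $E$ and $\tE$ other than $\tE_{22}$ are coordinates on the image germ. Since $(B^{-1})_{22}=(B_{22}-B_{21}B_{11}^{-1}B_{12})^{-1}$, up to third-order terms we have
\[
\tE_{22}-E_{22}^{-1}=-y^{\ast}M^{-1}x^{\ast}+\beta^{-2}\big(B_{21}N^{-1}B_{12}-xMy\big).
\]
Expressed in these coordinates, this quadratic form tends to $-\tE_{21}M\tE_{12}$ as $\beta\to\infty$. Distinct companions have distinct first matrices, so their forms are distinct once $\beta$ is large. This condition on $\beta$ depends only on $(M,N)$, and it gives $w_{0}'=w_{0}$.
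\end{proof}

\begin{remark}
The recovery is locally stable. A generic pair $w$ in Theorem~\ref{main} has a finite fiber, so it is noncritical by the constant rank theorem, and $\Phi(w)\notin\mathscr{D}$ by Lemma~\ref{diverge}. Hence, for small $\delta$, every pair in $\X$ with data within $\delta$ of $\Phi(w)$ lies within $O(\delta)$ of $w$ or its mirror. The constant depends on $w$.
\end{remark}

\begin{remark}
For $r+s>\min\{m,n\}$, the proof gives neither a recovery formula nor an explicit exceptional set. The count in Lemma~\ref{diverge} uses complex entries, and no claim is made for generic real pairs.
\end{remark}

\subsection{Pairs of full rank}

The next theorem shows that the exclusion in Theorem~\ref{main} is necessary.

\begin{theorem}\label{full}
Let $r=s=\min\{m,n\}$.

{\rm(i)} The fiber of $\Phi$ through a generic pair has at least $2^{r}$ points, and exactly $2^{r}$ if $m=n$.

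{\rm(ii)} If $m>n\geq2$, then each pair $(A,B)$ in some nonempty open subset of $\X$ has the same data as a pair $(A',B')\in\X$ with $\|P_{B'}-P_{A'}\|_{F}\neq\|P_{B}-P_{A}\|_{F}$.
\end{theorem}

\begin{proof}
(i) The square case is Lemma~\ref{square}, so let $m>n=r$. Then $\X$ and the target of $\Phi$ both have dimension $d=4mn$. By Lemma~\ref{diverge}, the complement of $\mathscr{D}$ is connected, so $\Phi$ has a single Brouwer degree over it.

Take a generic regular pair $(M,N)$, and append $m-n$ zero rows to each of its companions. The common data $\omega$ of these $2^{r}$ pairs lie outside $\mathscr{D}$ by Lemma~\ref{limit}, and the pairs are noncritical by Lemma~\ref{immersion}. Up to a fixed sign, the Jacobian of $\Phi$ is the real determinant of $L_{B}-L_{A}$. At these pairs, $L_{B}-L_{A}$ is complex-linear in $(H_{11},H_{21}^{\ast})$ by~\eqref{LB}. So all $2^{r}$ Jacobians have the same sign.

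The rest of $\Phi^{-1}(\omega)$ is compact. By Lemma~\ref{square}, the circle of left multiplications by $I_{n}\oplus e^{\mathrm{i}\theta}I$ acts freely on it, and hence on a small invariant neighborhood $O$. The equivariant map $\Phi-\omega$ defines a section of a vector bundle of rank $d$ over the quotient of $O$, which has dimension $d-1$. By transversality, an arbitrarily small perturbation of this section has no zeros. This part of the fiber therefore contributes nothing, and the degree is $\pm2^{r}$.

Finally, $\mathscr{S}$ is a proper analytic subset of $\X$. The data of a generic pair thus form a regular value outside $\mathscr{D}$, which has at least $2^{r}$ preimages.

(ii) Take a regular pair~\eqref{MN} with $C=I$ and $T+T^{\ast}$ nonsingular. Then
\[
N^{\ast}N-M^{\ast}M=NN^{\ast}-MM^{\ast}=\tfrac12(T+T^{\ast}).
\]
Let $G=e_{1}e_{1}^{T}\in\C^{(m-n)\times n}$. By Lemma~\ref{immersion} and the inverse function theorem, for small $\varepsilon$ the matrices
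\begin{equation}\label{data}
E=\mat{I\\\varepsilon G},\qquad\tE=\big(4(I-T^{2})^{-1},\ 0\big)
\end{equation}
are the data of a noncritical pair $A=\binom{I}{x}\widehat{M}$, $B=\binom{I}{x'}\widehat{N}$, with $x$, $x'$, $\widehat{M}-M$, and $\widehat{N}-N$ of order $\varepsilon$. Up to $O(\varepsilon^{2})$, we have $x'N-xM=\varepsilon G$ and $x'N^{-\ast}=xM^{-\ast}$, whence $x'-x=2\varepsilon G(T+T^{\ast})^{-1}$. Therefore
\begin{equation}\label{dev}
\|P_{B}-P_{A}\|_{F}^{2}=2\|x'-x\|_{F}^{2}+O(\varepsilon^{3})=8\varepsilon^{2}\|G(T+T^{\ast})^{-1}\|_{F}^{2}+O(\varepsilon^{3}).
\end{equation}
With $D=\diag(4,\ldots,n+1)$, which is absent if $n=2$, the matrices
\[
T=\mat{2&1\\0&3}\oplus D,\qquad T'=\mat{-2&5\\0&3}\oplus D
\]
have the same square, so they give the same data~\eqref{data}. The coefficients of $\varepsilon^{2}$ in~\eqref{dev} are $296/529$ and $488/2401$, respectively. For small $\varepsilon>0$, we obtain two pairs with equal data and different deviations. Since $\Phi$ is a local diffeomorphism at both, this persists on an open set.
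\end{proof}

If $r=s=m\leq n$, then $P_{A}=P_{B}=I$. Together with Theorems~\ref{main} and~\ref{full}, this answers the question of the introduction.

\begin{corollary}\label{cor}
Let $1\leq r,s\leq\min\{m,n\}$. Unless $m>n=r=s\geq2$, the data and the ranks of a generic pair in $\C_{r}^{m\times n}\times\C_{s}^{m\times n}$ determine $P_{B}-P_{A}$ if $r\neq s$, and determine it up to sign if $r=s$. If $m>n=r=s\geq2$, they fail to determine $\|P_{B}-P_{A}\|_{F}$ on a nonempty open set.
\end{corollary}

\section{Numerical examples}\label{sec:ex}

The following two examples are computed exactly. The first illustrates the formula~\eqref{formula} and shows that the ranks must be known.

\begin{example}
Consider
\[
A=\mat{1&0\\0&0},\quad B=\mat{1&1\\1&1},\quad\text{so that}\quad E=\mat{0&1\\1&1},\quad\tE=\frac14\mat{-3&1\\1&1}.
\]
The matrix $E\tE^{\dagger\ast}=\left(\begin{smallmatrix}1&3\\0&4\end{smallmatrix}\right)$ has the eigenvalues $\|A\|_{2}^{2}=1$ and $\|B\|_{2}^{2}=4$, with unit eigenvectors $(1,0)^{T}$ and $2^{-1/2}(1,1)^{T}$. Formula~\eqref{formula} returns the exact value $\|P_{B}-P_{A}\|_{F}^{2}=1$.

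On the other hand, $I-4(\tE E)^{-1}=\left(\begin{smallmatrix}-7&-8\\4&-3\end{smallmatrix}\right)$ has the eigenvalues $-5\pm2\sqrt{7}\,\mathrm{i}$. By Lemma~\ref{square}, four nonsingular pairs have the same data. For each of them the deviation is zero.
\end{example}

The pairs in~\eqref{Ex0} show that genericity is needed when $r=s$. The second example shows that it is also needed when $r\neq s$.

\begin{example}
For $0<\varepsilon<1$, the pair
\[
A=\diag(1,0),\qquad B=\diag\Big(\frac{\varepsilon}{1+\varepsilon},\frac{\varepsilon}{10}\Big)
\]
of~\cite[Example 4.1]{Xu} has the same ranks and data as
\[
A'=\diag\Big(-\frac{\varepsilon}{1+\varepsilon},0\Big),\qquad B'=\diag\Big(-1,\frac{\varepsilon}{10}\Big).
\]
The leading entries of the two pairs are companions. By Theorem~\ref{main}, the second solution disappears after a generic rank-preserving perturbation of $(A,B)$, however small.
\end{example}

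\begin{thebibliography}{99}

\bibitem{Anderson1987}
W.~N. Anderson, M.~E. Mays, T.~D. Morley, and G.~E. Trapp.
The contraharmonic mean of HSD matrices.
\emph{SIAM J. Algebraic Discrete Methods}, 8:674--682, 1987.

\bibitem{BCR}
J.~Bochnak, M.~Coste, and M.-F. Roy.
\emph{Real Algebraic Geometry}.
Springer, Berlin, 1998.

\bibitem{Chen2016}
Y.~M. Chen, X.~S. Chen, and W.~Li.
On perturbation bounds for orthogonal projections.
\emph{Numer. Algorithms}, 73:433--444, 2016.

\bibitem{Chiantini2012}
L.~Chiantini and G.~Ottaviani.
On generic identifiability of 3-tensors of small rank.
\emph{SIAM J. Matrix Anal. Appl.}, 33:1018--1037, 2012. arXiv:1103.2696.

\bibitem{Golub1973}
G.~H. Golub and V.~Pereyra.
The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate.
\emph{SIAM J. Numer. Anal.}, 10:413--432, 1973.

\bibitem{Harshman1970}
R.~A. Harshman.
Foundations of the PARAFAC procedure.
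\emph{UCLA Working Papers in Phonetics}, 16:1--84, 1970.

\bibitem{Kruskal1977}
J.~B. Kruskal.
Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics.
\emph{Linear Algebra Appl.}, 18:95--138, 1977.

\bibitem{Leurgans1993}
S.~E. Leurgans, R.~T. Ross, and R.~B. Abel.
A decomposition for three-way arrays.
\emph{SIAM J. Matrix Anal. Appl.}, 14:1064--1083, 1993.

\bibitem{Li2018}
W.~Li, Y.~Chen, S.~Vong, and Q.~Luo.
Some refined bounds for the perturbation of the orthogonal projection and the generalized inverse.
\emph{Numer. Algorithms}, 79:657--677, 2018.

\bibitem{Lim2005}
Y.~Lim.
The inverse mean problem of geometric mean and contraharmonic means.
\emph{Linear Algebra Appl.}, 408:221--229, 2005.

\bibitem{Stewart1977}
G.~W. Stewart.
On the perturbation of pseudo-inverses, projections and linear least squares problems.
\emph{SIAM Rev.}, 19:634--662, 1977.

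\bibitem{Sun1984}
J.-G. Sun.
The stability of orthogonal projections (in Chinese).
\emph{J. Graduate School}, 1:123--133, 1984.

\bibitem{Xu}
X.~Xu.
On the perturbation of an $L^{2}$-orthogonal projection.
arXiv:1809.00200, 2018.

\end{thebibliography}

\end{document}
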